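\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\hO}{\hat{\mathbf{\Omega}}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{Reversed AIC Tunes the Graphical Lasso Optimally for Every Precision Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
Information criteria for penalized Gaussian graphical models measure complexity by the number $k$ of nonzero entries. AIC can perform very poorly in these models, and generalized approximate cross-validation avoids the count altogether. We ask whether there is any sense in which the penalty $2k/n$ is exactly right. We show that there is, once the sample and the estimate exchange places in the goodness-of-fit term. Up to a constant, the resulting criterion is exactly unbiased for Stein's loss of the graphical Lasso, and it requires no refitting. Our main result is that its minimizer over the whole regularization path has loss within a factor $1+O(p^{-1/3}\log^{3/2}p)$ of the smallest on the path, provided that $\log^3 n\le p\le\gamma n$ with $\gamma<1$. The bound is uniform over all precision matrices, with no condition on sparsity, eigenvalues or irrepresentability. The selector is also efficient for the entropy loss whenever the smallest such loss tends to zero. When $p/n$ stays above one, no selector has a uniformly bounded ratio of Stein's losses.\\

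\noindent\textbf{Keywords}: AIC; Degrees of freedom; Graphical Lasso; Loss efficiency; Oracle inequality; Stein's loss.

\section{INTRODUCTION}
The graphical Lasso \citep{yuan07,friedman08} is the standard estimator of a sparse precision matrix. Its rates of convergence are known for sparse and well-conditioned matrices when the tuning parameter has the right order of magnitude \citep{rothman08}. In applications the tuning parameter is chosen from the data, and neither sparsity nor good conditioning can be checked beforehand.

\cite{lian11} compared five selectors. He derived a generalized approximate cross-validation (GACV) score, which replaces refitting by a Taylor expansion, and studied the model selection consistency of BIC. In his simulations AIC was generally the worst of the five. For a tridiagonal matrix with $p=20$ and $n=50$, Table 1 of the arXiv version gives an entropy loss of $7.29$ for AIC against $1.38$ for BIC. This is puzzling, because in Lasso regression the number of nonzero coefficients is exactly unbiased for the degrees of freedom \citep{zou07,tibshirani12}. Is the count the wrong measure of complexity for a precision matrix, or has it been attached to the wrong measure of fit?

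Later theory has concentrated on recovery of the graph. Consistency of BIC and its extensions was studied by \cite{foygel10} and \cite{gao12}, and inconsistency of cross-validation by \cite{lyu24}. \cite{vujacic15} modified GACV to take account of the estimated zeros. For a related approximation, \cite{lyu26} proved inconsistency in graph selection and showed that the selected and the optimal tuning parameters differ by $o_P(1)$, which does not control the ratio of their losses. \cite{giraud12} obtained an oracle inequality, up to a factor $\log p$, for a nodewise prediction loss. We know of no published selector for the graphical Lasso that has been proved loss efficient, in the sense of \cite{li87}, when $p$ is proportional to $n$.

Unbiased risk estimation for Wishart data rests on the Stein--Haff identity \citep{haff79}. \cite{wiesel10} developed it for a known decomposable graph under squared error. \cite{deledalle17} considered Stein-type estimates of both Kullback--Leibler losses in exponential families, and \cite{vaiter17} computed divergences of general penalized estimators. Unbiasedness, however, says little about the minimizer of a criterion. In regression, \cite{bellec21} obtained oracle inequalities for finitely many candidates from a variance identity, and \cite{miolane21} treated compact ranges of tuning parameters for the Lasso with an i.i.d.\ Gaussian design.

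In this paper we show that the count is exactly right when the measure of fit is reversed, and that the reversed criterion is loss efficient along the whole path for every precision matrix. The proofs use one property of the graphical Lasso. Adding $t$ times the fitted covariance matrix to the sample covariance matrix only rescales the fit, and this transformation multiplies volume by $(1+t)^k$. The underlying decomposition into cells is modeled on Steiner formulas for polyhedra, which \cite{mccoy14} used to prove concentration of conic intrinsic volumes. Section 2 defines the criterion and states the results. Section 3 compares it with GACV and BIC in two examples, and Section 4 discusses its limitations. The proofs are in the appendixes.

\section{PENALIZED ESTIMATION AND THE REVERSED CRITERION}
Let $\bx_1,\ldots,\bx_n$ be independent $N_p(\mathbf{0},\bSig_0)$ vectors, and put $\bO_0=\bSig_0^{-1}$ and $\bS=\sum_i\bx_i\bx_i^T/n$. For nonrandom $\lambda_{ij}=\lambda_{ji}\ge0$, the estimator $\hO$ maximizes
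\begin{equation}\label{obj}
\log|\bO|-\Tr(\bS\bO)-\sum_{i,j}\lambda_{ij}|\omega_{ij}|
\end{equation}
over positive definite matrices. We write $\bW=\hO^{-1}$ and $k=\#\{(i,j):i\le j,\ \hat\omega_{ij}\ne0\}$, so that $k\ge p$. A regularization path is given by $\lambda_{ij}=\lambda w_{ij}$ with fixed weights $w_{ij}\in[0,\infty)$. The Lasso estimator of \cite{lian11} has $w_{ij}=1$, while $w_{ii}=0$ leaves the diagonal unpenalized.

The two directions of the Kullback--Leibler divergence give the entropy loss and Stein's loss,
\begin{eqnarray*}
\mbox{Entropy}(\lambda)&=&\Tr(\bSig_0\hO)-\log|\bSig_0\hO|-p,\\
L(\lambda)&=&\Tr(\bO_0\bW)-\log|\bO_0\bW|-p.
\end{eqnarray*}
The criterion $AIC=-\log|\hO|+\Tr(\bS\hO)+2k/n$ aims at the first, with $2k/n$ standing for $\Tr\{(\bSig_0-\bS)\hO\}$. For the block diagonal maximum likelihood estimator with block sizes $q_j$, this trace has mean $\sum_jq_j(q_j+1)/(n-q_j-1)$. With one block, $p=20$ and $n=50$, the mean is $14.5$ while $2k/n=8.4$. No other function of $k$ would repair this, since block sizes $(3,1,1,1)$ and $(2,2,2)$ have the same $k$ and different means.

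We therefore keep the penalty and change the fit term. The reversed AIC is
\[
RAIC(\lambda)=\log|\hO|+\frac{n-p-1}{n}\Tr(\bS^{-1}\hO^{-1})+\frac{2k}{n}.
\]
Since the graphical Lasso algorithm also returns $\hO^{-1}$, the only additional inversion is that of $\bS$.

\begin{theorem}\label{unbiased}
Let $n\ge p+2$. For every $\bSig_0$ and all penalties $\lambda_{ij}$, where $\lambda_{ij}=\infty$ is allowed off the diagonal,
\[
E(RAIC)=E(L)+\log|\bO_0|+p .
\]
\end{theorem}
Penalties equal to $0$ or $\infty$ give the maximum likelihood estimator on any fixed graph, decomposable or not. The identity is the one that the Stein--Haff formula gives for a map $\bS\mapsto\bW$ of divergence $k$. In Appendix A we obtain it instead by differentiating an exponential inequality. That inequality also yields our main result, which is proved in Appendix B.

\begin{theorem}\label{oracle}
For each $\gamma<1$ there are constants $C$ and $p_0$ with the following property. Let $p_0\le p\le\gamma n$, and suppose that either
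\begin{itemize}
\item[(a)] $\Lambda$ is a fixed finite set containing $0$ with $\log|\Lambda|\le p^{1/3}$, or
\item[(b)] $\Lambda=[0,\infty)$ and $\log n\le p^{1/3}$.
\end{itemize}
Then for every $\bSig_0$ and all weights, with probability at least $1-\exp(-p^{1/3})$, every minimizer $\hat\lambda$ of RAIC over $\Lambda$ satisfies
\[
L(\hat\lambda)\le\left\{1+\frac{C(\log p)^{3/2}}{p^{1/3}}\right\}\inf_{\lambda\in\Lambda}L(\lambda),
\qquad
k(\hat\lambda)\le Cn(\log p)\inf_{\lambda\in\Lambda}L(\lambda).
\]
\end{theorem}
The comparison is with the best tuning parameter for the observed sample, and there is no additive remainder. The best fit may be diagonal, or it may have a number of edges of order $n^2$. The second inequality shows that the selected graph is sparse whenever the path contains an accurate estimate.

\begin{corollary}
In the setting of Theorem \ref{oracle}, suppose that $p\to\infty$ and $\inf_\Lambda\mathrm{Entropy}(\lambda)\stackrel{P}{\to}0$. Then $\mathrm{Entropy}(\hat\lambda)/\inf_\Lambda\mathrm{Entropy}(\lambda)\stackrel{P}{\to}1$.
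\end{corollary}
To see this, let $\nu_i$ be the eigenvalues of $\bO_0\bW$. The two losses are $\sum(\nu_i^{-1}-1+\log\nu_i)$ and $\sum(\nu_i-1-\log\nu_i)$, so their ratio tends to one when either tends to zero. We apply this first at an approximate minimizer of the entropy loss and then, using Theorem \ref{oracle}, at $\hat\lambda$.

Both theorems remain true when the variables are standardized before fitting and the diagonal is not penalized; see the end of Appendix A. The criterion needs $\bS$ to be invertible. The next result, proved in Appendix C, shows that no other selector can extend Theorem \ref{oracle} to $\gamma>1$.

\begin{theorem}\label{lower}
Let $p>n$ and $w_{ij}=1$. For every measurable selector $\tilde\lambda(\bx_1,\ldots,\bx_n)>0$ and every $B>0$, there is a $\bSig_0$ for which
\[
\pr\Big\{L(\tilde\lambda)>B\inf_{\lambda>0}L(\lambda)\Big\}\ge\frac15\Big(1-\frac np\Big).
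\]
\end{theorem}

\section{EXAMPLES}
Two examples show that neither GACV nor BIC has the property in Theorem \ref{oracle}. In both, $p$ is fixed and large, $n\to\infty$ and $\Lambda=\{0,1\}$. The two losses are then asymptotically equivalent, and case (a) of the theorem applies to RAIC.

The first example is the tridiagonal matrix of \cite{lian11}, with $\omega^0_{ii}=1$ and $\omega^0_{i,i\pm1}=0.5$. Take $w_{ij}=I(|i-j|>1)$. Then $\hO(0)=\bS^{-1}$, and with probability tending to one $\hO(1)$ is the maximum likelihood estimator on the true graph. Hence $nL(0)$ and $nL(1)$ have chi-squared limits with $p(p+1)/2$ and $2p-1$ degrees of freedom. In the form written out by \cite{vujacic15}, the score to be minimized is
\[
GACV=-\log|\hO|+\Tr(\bS\hO)+\frac{T}{n},\qquad T=\frac1{n-1}\sum_{l=1}^n\Tr\{(\hO\bA_l)^2\},
\]
where $\bA_l=\bx_l\bx_l^T-\bS$. For both fits $T\stackrel{P}{\to}p(p+1)$. The likelihood ratio statistic has a chi-squared limit, so GACV selects $\bS^{-1}$ with probability tending to one. Its loss is then about $p/4$ times the smaller one.

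The same happens for the modification of \cite{vujacic15}, which sets the entries of $\bA_l$ outside the estimated graph to zero. Write $\bO_0=\frac12\sum_{i=0}^p\bu_i\bu_i^T$, where $\bu_i=\mathbf{e}_i+\mathbf{e}_{i+1}$ and $\mathbf{e}_0=\mathbf{e}_{p+1}=\mathbf{0}$. A symmetric tridiagonal $\bA$ has $\bu_{i-1}^T\bA\bu_{i+1}=a_{i,i+1}$, so $\Tr\{(\bO_0\bA)^2\}\ge\frac12\sum_ia_{i,i+1}^2$. The product of variables $i$ and $i+1$ has variance at least $2\sigma_{i,i+1}^2$, and $|\sigma_{i,i+1}|=2i(p-i)/(p+1)$. The limit of $T$ at $\lambda=1$ is therefore at least
\[
\sum_{i=1}^{p-1}\sigma_{i,i+1}^2=\frac{2(p^5-p)}{15(p+1)^2},
\]
which exceeds $p(p+1)$ for $p\ge10$. Thus the true graph is penalized more heavily than the complete graph.

In the second example $\bSig_0$ has unit variances and common correlation $\{\log n/(2n)\}^{1/2}$, and $w_{ij}=I(i\ne j)$, so that $\hO(1)$ is diagonal with probability tending to one. Both the likelihood ratio statistic and $nL(1)$ equal $\{1/2+o_P(1)\}\binom p2\log n$. BIC therefore selects $\lambda=1$, although $nL(0)=O_P(1)$.

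\section{CONCLUDING REMARKS}
The number of nonzero entries is an exact measure of complexity for the graphical Lasso under Stein's loss. The criterion built on it selects an asymptotically optimal point of the path for every precision matrix when $p/n$ stays below one, and no criterion can do so when $p/n$ stays above one.

Our results have some limits. We do not claim efficiency for the entropy loss when that loss does not tend to zero, nor consistent recovery of the graph. The adaptive Lasso and one-step SCAD choose their weights from the data, and our arguments reach such weights only when they come from an independent sample. The proofs use the Wishart density throughout. We have not optimized the exponent $1/3$ or treated the boundary $p/n\to1$, and we have not studied the selector by simulation.

\section*{APPENDIXES}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle\bA,\bB\rangle=\Tr(\bA\bB)$, $m=n-p-1$ and $\bar\bA=\bO_0^{1/2}\bA\bO_0^{1/2}$. The function $\rho(x)=x-\log(1+x)$ satisfies $\rho(x)\ge\min(x^2,|x|)/4$. Put
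\[
\bF=\bar\bW-\bI,\qquad\bG=\bI-\frac mn\bar\bS^{-1},\qquad D=\frac{2k}n-\langle\bG,\bF\rangle .
\]
Then $L=\Tr\,\rho(\bF)$, and we regard $\bF$ and $L$ as functions of $\bW$ when convenient. Direct substitution gives
\begin{equation}\label{decomp}
RAIC=L+D+\log|\bO_0|+\frac mn\Tr(\bar\bS^{-1}),
\end{equation}
where the last two terms do not depend on the penalties.

\subsection*{A. A change of variables and the proof of Theorem \ref{unbiased}}
We call a positive definite $\bW=\bO^{-1}$ a \emph{fit} of a symmetric matrix $\bA$ if
\begin{equation}\label{kkt}
|(\bW-\bA)_{ij}|\le\lambda_{ij},\qquad(\bW-\bA)_{ij}=\lambda_{ij}\,\mathrm{sign}(\omega_{ij})\ \mbox{ whenever }\omega_{ij}\ne0 .
\end{equation}
These are the optimality conditions for the strictly concave problem (\ref{obj}) with $\bA$ in place of $\bS$. Hence $\bA$ has at most one fit, and it has one if it is positive definite. Let $f$ be the density of $\bS$. It is proportional to $|\bA|^{m/2}\exp\{-n\Tr(\bO_0\bA)/2\}$ on positive definite matrices and is zero elsewhere.

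\begin{lemma}\label{flow}
Fix $t>-1$ and a symmetric matrix $\bW_0$, and let
\[
\bS'=\bS+t(\bW-\bW_0),\qquad R=(1+t)^kf(\bS')/f(\bS).
\]
Then $E\{R\,\psi(\bS')\}\le E\,\psi(\bS)$ for every measurable $\psi\ge0$.
\end{lemma}
\textit{Proof.} By (\ref{kkt}), if $\bW$ is the fit of $\bA$, then $(1+t)\bW$ is the fit of $\bA+t\bW$. Partition the matrices that have a fit into cells according to the sign pattern $s$ of $\bW^{-1}$. Fix a cell, and let $\mathcal S$ be the set of the $k$ pairs $i\le j$ with $s_{ij}\ne0$.

A matrix $\bW$ with this pattern is determined by $\bu=\bW_{\mathcal S}$ \citep{dempster72}. Indeed, two such matrices with the same $\bu$ satisfy $\langle\bW-\bW',\bW^{-1}-\bW'^{-1}\rangle=0$, which forces $\bW=\bW'$. Thus $\bW=g(\bu)$, where $g$ is continuous and homogeneous of degree one on an open cone $U\subset\mathbb R^k$. The cell is parametrized bijectively by
\[
\bA_{\mathcal S}=\bu-(\lambda_{ij}s_{ij})_{\mathcal S},\qquad\bA_{\mathcal S^c}=g(\bu)_{\mathcal S^c}-\bz,\qquad\bu\in U,\quad|z_{ij}|\le\lambda_{ij}.
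\]
By Fubini's theorem this parametrization preserves Lebesgue measure. In these coordinates the map $\bA\mapsto\bA+t\bW$ is $(\bu,\bz)\mapsto((1+t)\bu,\bz)$. Summing over the cells, we obtain for every measurable $H\ge0$
\[
\int_{\bA\succ0}(1+t)^{k}H(\bA+t\bW)\,d\bA\le\int H(\bA)\,d\bA .
\]
Take $H(\bA)=(f\psi)(\bA-t\bW_0)$. \hfill$\Box$\\

\noindent\textit{Proof of Theorem \ref{unbiased}.} Take $\bW_0=\bSig_0$ and $\psi=1$. With $\bB=\bar\bS^{-1/2}\bF\bar\bS^{-1/2}$,
\[
R=(1+t)^k\,e^{-nt\Tr(\bF)/2}\,|\bI+t\bB|^{m/2}\,I(\bI+t\bB\succ0).
\]
Its derivative at $t=0$ is $nD/2$. For $|t|<1$ we have $R\ge1-|t|Y$, where $Y=k+n|\Tr(\bF)|+mp\|\bB\|$. Since $\Tr(\bW)=\Tr(\bS)+\sum_i\lambda_{ii}$, the variable $Y$ is at most a constant multiple of $\{1+\Tr(\bar\bS)\}\{1+\Tr(\bar\bS^{-1})\}$, which is integrable for $n\ge p+2$. As $E(R)\le1$, Fatou's lemma applied to $(R-1)/|t|$ for $t\downarrow0$ and for $t\uparrow0$ gives $\pm E(D)\le0$. The theorem follows from (\ref{decomp}) and $E(\bar\bS^{-1})=(n/m)\bI$. \hfill$\Box$\\

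Now consider a path, and let $\|\bO\|_w=\sum_{i,j}w_{ij}|\omega_{ij}|$. The values of $\lambda$ at which a given $\bA$ has a fit form a half-line, possibly empty. This is because a fit $\bW$ at $\lambda$ gives the coercive bound $\Tr(\bA\bO)+\lambda'\|\bO\|_w\ge\Tr(\bW\bO)$ for all $\lambda'\ge\lambda$. On this half-line, (\ref{kkt}) shows that
\[
\phi_\bA(\lambda):=\log|\bW|=\min_\bO\{-\log|\bO|+\Tr(\bA\bO)+\lambda\|\bO\|_w\}-p .
\]
So $\phi_\bA$ is concave and nondecreasing, and its derivative is $\dot\phi_\bA(\lambda):=\|\bW^{-1}\|_w$ almost everywhere. The function $\phi=\phi_\bS$ is also continuous at $0$, since $\bW(\lambda)\to\bS$.

\begin{lemma}\label{path}
Let $R(\lambda)$ be the variable of Lemma \ref{flow} at $\lambda$. For every fixed interval $J$,
\[
E\int_0^\infty R(\lambda)\,I\{\phi(\lambda)\in J\}\,d\phi(\lambda)\le(1+t)|J| .
\]
\end{lemma}
\textit{Proof.} Define
\[
\psi_\lambda(\bA)=(1+t)\,\dot\phi_{\bA+t\bW_0}(\lambda)\,I\{\phi_{\bA+t\bW_0}(\lambda)-p\log(1+t)\in J\},
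\]
with $\psi_\lambda(\bA)=0$ if $\bA+t\bW_0$ has no fit. The fit of $\bS'+t\bW_0$ is $(1+t)\bW$, so $\psi_\lambda(\bS')=\dot\phi(\lambda)I\{\phi(\lambda)\in J\}$. Moreover $\int\psi_\lambda(\bA)d\lambda\le(1+t)|J|$ for every $\bA$. Apply Lemma \ref{flow} to $\psi_\lambda$ and integrate over $\lambda$. \hfill$\Box$\\

The function $\phi$ also controls how far the fit moves. If $\lambda'\le\lambda$, then by (\ref{kkt})
\[
\langle\hO(\lambda),\bW(\lambda')-\bS\rangle\le\lambda\|\hO(\lambda)\|_w=\langle\hO(\lambda),\bW(\lambda)-\bS\rangle .
\]
The eigenvalues $\nu_i$ of $\hO(\lambda)\bW(\lambda')$ therefore have sum at most $p$. Consequently
\begin{equation}\label{stable}
\sum_i\rho(\nu_i-1)\le\phi(\lambda)-\phi(\lambda'),\qquad\bW(\lambda)\succeq\bS/p,
\end{equation}
where the second statement uses $\lambda'=0$.

In particular the path is continuous and RAIC is lower semicontinuous. If some $w_{ii}>0$, then RAIC tends to infinity with $\lambda$. Otherwise the path is eventually equal to the maximum likelihood estimator with all penalized entries set to zero. In either case RAIC attains its minimum over $[0,\infty)$.

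\textit{Standardized variables}: This is the case $\lambda_{ij}=\lambda w_{ij}(a_{ii}a_{jj})^{1/2}$ with $w_{ii}=0$ in (\ref{kkt}). Here $\bW$ and $\bA$ have the same diagonal, so $(1+t)\bW$ is the fit of $\bA+t\bW$ at $\lambda/(1+t)$. The parametrization by $(\bu,\bz)$ is still a composition of shears, and the map is still $(\bu,\bz)\mapsto((1+t)\bu,\bz)$, so Lemma \ref{flow} holds. In the definition of $\psi_\lambda$ we evaluate $\phi$ and $\dot\phi$ at $\lambda/(1+t)$ and omit the factor $1+t$, which reappears on integration. Thus Lemma \ref{path} holds as well, and the other steps are unchanged.

\subsection*{B. Proof of Theorem \ref{oracle}}
Constants depend only on $\gamma$, and $p$ is sufficiently large. We use the distance $d(\bW,\bW')=\sqrt n\|\bar\bW-\bar\bW'\|_F$.

The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \citep[Theorem II.13]{davidson01}. Taking $u$ to be a small multiple of $\sqrt p$, we obtain an event $\mathcal A$ of probability at least $1-2e^{-cp}$ on which
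\[
\bar\bS\succeq c_1\bI,\qquad\bG\preceq(1-2c_1)\bI,\qquad\|\bar\bS-\bI\|+\|\bG\|\le C\sqrt{p/n},
\]
where $0<c_1<1/2$. In particular $\|\bG\|_F\le Cp/\sqrt n$. All pathwise statements below are made on $\mathcal A$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\begin{equation}\label{taylor}
\log\frac{f(\bS+\bH)}{f(\bS)}\ge-\frac n2\langle\bG,\bar\bH\rangle-Cn\|\bar\bH\|_F^2\qquad\mbox{if }\|\bar\bH\|\le c_1/2 .
\end{equation}

\textit{Discarding fits with large loss}: For symmetric $\bB\prec\bI$, minimization over $\bW$ gives $L-\langle\bB,\bF\rangle\ge-\Tr\,\rho(-\bB)$. With $\bB=\bG/(1-c_1)$ this yields
\[
L+D\ge L-\langle\bG,\bF\rangle\ge c_1L-Cp^2/n .
\]
On the other hand $L(0)+|D(0)|\le Cp^2/n$. By (\ref{decomp}) there is thus a constant $C_1\ge1$ such that $L(\lambda)\le C_1p^2/n$ whenever $RAIC(\lambda)\le RAIC(0)$ or $L(\lambda)\le L(0)$. We call $\lambda\in\Lambda$ \emph{relevant} if $L(\lambda)\le C_1p^2/n$. By (\ref{stable}), every relevant fit belongs to the nonrandom convex set
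\[
\mathcal W=\{\bW:L(\bW)\le2C_1p^2/n,\ \bar\bW\succeq(c_1/p)\bI\}.
\]
On $\mathcal W$, the lower bound on $\rho$ and the inequality $p\le n$ give
\begin{equation}\label{size}
\|\bF\|_F\le C(\sqrt L+L)\le\frac{Cp^{3/2}}{\sqrt n},\qquad\|\bar\bW\|+\|\bar\bW^{-1}\|\le Cp .
\end{equation}
Hence $\|\bar\bW^{-1}-\bI\|_F\le Cp^{5/2}/\sqrt n$. Since $\log|\bar\bW|=\Tr(\bF)-L$, the values of $\log|\bW|$ on $\mathcal W$ lie in a fixed interval $J$ of length $Cp^2/\sqrt n$. The gradient of $L$ with respect to $\bar\bW$ is $\bI-\bar\bW^{-1}$, so for $\bW,\bW'\in\mathcal W$,
\begin{equation}\label{lip}
|L(\bW)-L(\bW')|+|\langle\bG,\bF-\bF'\rangle|\le1/n\qquad\mbox{if }d(\bW,\bW')\le p^{-3}.
\end{equation}

For $p\le r\le p(p+1)/2$, let $\mathcal W_r$ consist of the $\bW\in\mathcal W$ whose inverse has at most $r$ nonzero entries on or above the diagonal. The corresponding matrices $\bar\bW^{-1}$ lie in at most $p^{2r}$ subspaces of dimension $r$, and in a ball of radius $Cp^{5/2}/\sqrt n$. By (\ref{size}), inversion is $Cp^2$-Lipschitz on them. The usual volume bound shows that, for $0<\eta\le1$, there is an $\eta$-net $\mathcal N_r(\eta)\subset\mathcal W_r$ for the distance $d$ with
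\begin{equation}\label{net}
|\mathcal N_r(\eta)|\le p^{2r}(Cp^{9/2}/\eta)^r\le(p^7/\eta)^r .
\end{equation}

\textit{Bounding $\langle\bG,\bF\rangle$ over sparse matrices}: We claim that, outside an event of probability $e^{-p}$,
\begin{equation}\label{crude}
\langle\bG,\bF\rangle\le r/n+CL(\bW)\log p\qquad\mbox{for all }r\mbox{ and all }\bW\in\mathcal W_r .
\end{equation}
Fix $\bW\in\mathcal N_r(p^{-3})$ and let $b=48\log p$. Split $\bF=\bF_1+\bF_2$ spectrally, where $\bF_1$ keeps the eigenvalues of modulus at most $c_1/(2b)$. The lower bound on $\rho$ gives $\|\bF_1\|_F^2\le4L$ and $\langle\bG,\bF_2\rangle\le CbL$.

For the nonrandom $\bH$ with $\bar\bH=-b\bF_1$, the ratio $f(\bS+\bH)/f(\bS)$ has mean at most one. It therefore exceeds $p^{12r}$ with probability at most $p^{-12r}$. When it does not, (\ref{taylor}) gives $\langle\bG,\bF_1\rangle\le r/(2n)+CbL$. By (\ref{net}), the union of the exceptional events has probability at most $\sum_{r\ge p}p^{-2r}\le e^{-p}$. By (\ref{lip}), passing from the net to $\mathcal W_r$ costs at most $C(\log p)/n\le r/(2n)$. This proves (\ref{crude}).

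\textit{Bounding the set of bad tuning parameters}: Put
\[
K=p^{1/3},\qquad\eta=p^{-K},\qquad h=\eta^2/(np^3),\qquad a=5K\log p .
\]
In case (a), let $\mu$ be counting measure on $\Lambda$. In case (b), let $\mu$ be the sum of a unit mass at $0$ and the random measure $h^{-1}I\{\phi\in J\}d\phi$. In that case $1+|J|/h\le Cp^{5+2K}\sqrt n\le p^{3K}$. In both cases Lemmas \ref{flow} and \ref{path} give, for all fixed $t>-1$ and $\bW_0$,
\begin{equation}\label{master}
E\int R\,d\mu\le\max(1,1+t)\,p^{3K}.
\end{equation}

Write $v=k+n\|\bF\|_F^2$. Let $\Lambda_1$ be the set of $\lambda$ with $\bW(\lambda)\in\mathcal W$ and $n|D|>C_2\sqrt{av}$, where $C_2$ is a large constant. By (\ref{size}), such a $\lambda$ has $v\in[V,2V]$ for one of $O(\log p)$ numbers $V=2^jp$, $j\ge0$. Take $\bW_0=\bSig_0$ and $t=\pm\sqrt{a/V}$. Then $|t|\le1/2$ and $\|t\bF\|\le\sqrt{2a/n}\le c_1/2$, so (\ref{taylor}) gives
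\[
\log R\ge ntD/2-Ct^2v\ge ntD/2-Ca .
\]
If $C_2$ is large enough, then $R\ge e^a=p^{5K}$ for one of the two signs. Summing (\ref{master}) over these $O(\log p)$ fixed values of $t$, we get
\[
E\{I_{\mathcal A}\,\mu(\Lambda_1)\}\le C(\log p)p^{-2K}\le p^{-K}.
\]

We must also exclude brief drops of $k$ along the path. Let $\Lambda_2$ be the set of $\lambda$ such that, for some $r$, the fit $\bW(\lambda)$ is within distance $\eta$ of a point of $\mathcal W_r$ while $k(\lambda)\ge(1+20/K)r$. Such a fit is within $2\eta$ of some $\bW_0\in\mathcal N_r(\eta)$. Use this $\bW_0$ and $1+t=p^{K-1}$. Then $\|t(\bar\bW-\bar\bW_0)\|_F\le2/(p\sqrt n)$, so $f(\bS')/f(\bS)\ge c$ by (\ref{taylor}). Hence
\[
R\ge c\,p^{(K-1)(1+20/K)r}\ge c\,p^{(K+18)r}.
\]
Summing (\ref{master}) over the nets and using (\ref{net}), we get
\[
E\{I_{\mathcal A}\,\mu(\Lambda_2)\}\le Cp^{4K}\sum_{r\ge p}p^{(K+7)r-(K+18)r}\le e^{-p}.
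\]
By Markov's inequality, with probability at least $1-e^{-K}$ the event $\mathcal A$ occurs, (\ref{crude}) holds and $\mu(\Lambda_1\cup\Lambda_2)<1$. The rest of the argument is deterministic.

\textit{Comparing the criterion with the loss}: For every relevant $\lambda$ there is a $\lambda'\in\Lambda\setminus(\Lambda_1\cup\Lambda_2)$ with $\bW(\lambda')\in\mathcal W$ and $d(\bW(\lambda),\bW(\lambda'))\le\eta$. In case (a) we take $\lambda'=\lambda$. In case (b), consider the interval of all $\lambda'\le\lambda$ with $\phi(\lambda)-\phi(\lambda')\le h$. By (\ref{stable}) and (\ref{size}), its points satisfy
\[
d(\bW(\lambda),\bW(\lambda'))\le Cp\sqrt{nh}\le\eta .
\]
Their fits lie in $\mathcal W$, because by (\ref{lip}) the loss cannot reach $2C_1p^2/n$ on the segment from $\bW(\lambda)$ to $\bW(\lambda')$. In particular $\phi(\lambda')\in J$. Either the interval contains $0$ or $\phi$ increases by $h$ on it. Its $\mu$-measure is thus at least one, so it contains a point outside $\Lambda_1\cup\Lambda_2$.

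Let primes denote values at this $\lambda'$, and put $\delta=\sqrt{a/p}=p^{-1/3}\sqrt{5\log p}$. Since $\lambda'\notin\Lambda_1$ and $a\le\delta^2\min(k',n)$, (\ref{size}) gives
\[
|D'|\le C\big(\sqrt{ak'}/n+\sqrt{aL'/n}+L'\sqrt{a/n}\big)\le C\delta(k'/n+L').
\]
By (\ref{crude}) we also have $k'/n\le D'+CL'\log p$. As $\delta$ is small, these two inequalities imply
\[
p\le k'\le CnL'\log p,\qquad|D'|\le C\delta L'\log p .
\]
In particular $1/n\le CL'(\log p)/p$. Since $\lambda'\notin\Lambda_2$ and $\bW(\lambda)\in\mathcal W_{k(\lambda)}$, we have $k(\lambda)\ge(1-20/K)k'$. By (\ref{lip}), $|L(\lambda)-L'|\le1/n$ and
\[
D(\lambda)\ge D'-\frac{40k'}{Kn}-\frac1n .
\]
Now $1/K\le\delta$, so with $\epsilon=C\delta\log p$ we conclude that, for every relevant $\lambda$,
\begin{equation}\label{final}
L(\lambda)+D(\lambda)\ge(1-\epsilon)L(\lambda),\qquad L'+D'\le(1+\epsilon)L(\lambda).
\end{equation}

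Take any $\lambda\in\Lambda$ with $L(\lambda)\le L(0)$. Both $\lambda$ and $\hat\lambda$ are relevant, and (\ref{decomp}) and (\ref{final}) give
\[
(1-\epsilon)L(\hat\lambda)\le L(\hat\lambda)+D(\hat\lambda)\le L'+D'\le(1+\epsilon)L(\lambda).
\]
Taking the infimum over $\lambda$ proves the first inequality of the theorem, and shows that $D(\hat\lambda)\le\epsilon\inf_\Lambda L$. The second follows because $k(\hat\lambda)/n\le D(\hat\lambda)+CL(\hat\lambda)\log p$ by (\ref{crude}). \hfill$\Box$

\subsection*{C. Proof of Theorem \ref{lower}}
By (\ref{kkt}) we have $\Tr(\bS\hO)+\lambda\sum_{i,j}|\hat\omega_{ij}|=p$. Therefore $\bW\succeq(\lambda/p)\bI$, and (\ref{kkt}) also gives $\|\bW-\bS\|\le p\lambda$.

Let $P$ be the law of the $n\times p$ data matrix $\bX$ when $\bSig_0=\bI$. Since $\bS$ is singular, $\bW$ has an eigenvalue at most $p\lambda$, so $L(\lambda)\ge-\log(p\lambda)-1$. Choose $\lambda_0>0$ so small that $-\log(p\lambda_0)-1>BL(1)$ with probability at least $9/10$. If $P(\tilde\lambda\le\lambda_0)\ge1/2$, then $\bSig_0=\bI$ proves the theorem. We may thus assume that $P(\tilde\lambda>\lambda_0)>1/2$.

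Now let $\bSig_0=\bI-(1-\tau)\bv\bv^T$, where $\bv$ is a unit vector and $0<\tau<1$. For $\lambda>\lambda_0$ the matrix $\bar\bW$ has an eigenvalue at least $\lambda_0/(p\tau)$, so $L(\lambda)\ge\lambda_0/(2p\tau)-1$. At $\lambda=\tau$, the two bounds on $\bW$ give
\[
L(\tau)\le\Tr(\bar\bS)+p^2+p\log(p/\tau).
\]
The law of $\Tr(\bar\bS)$ does not depend on $\tau$ or $\bv$. Hence $\inf_{\lambda>\lambda_0}L(\lambda)>BL(\tau)$ with probability tending to one as $\tau\to0$, uniformly in $\bv$. Let $Q_\tau$, $\tau\ge0$, be the law of $\bX$ when $\bv$ is uniform on the sphere. By averaging over $\bv$, it suffices to prove that
\begin{equation}\label{contig}
\lim_{\tau\to0}Q_\tau(\tilde\lambda>\lambda_0)\ge\frac14\Big(1-\frac np\Big).
\end{equation}

The laws $P$ and $Q_\tau$ are invariant under right multiplication by orthogonal matrices, so they share the conditional law of $\bX$ given $\bX\bX^T$. Under $Q_\tau$, the matrix $\bX\bX^T$ is distributed as $\bA+\tau\bz\bz^T$. Here $\bA$ is an $n\times n$ standard Wishart matrix with $p-1\ge n$ degrees of freedom and $\bz$ is an independent standard normal vector. Since $\bA$ has a density, $Q_\tau\to Q_0$ in total variation.

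Comparing Wishart densities shows that $dP/dQ_0$ is proportional to $|\bX\bX^T|^{1/2}$. Under $Q_0$ the determinant is a product of independent $\chi^2_j$ variables, $j=p-n,\ldots,p-1$. As $E\chi_j=j/E\chi_{j+1}\ge j/\sqrt{j+1}$,
\[
E_{Q_0}\Big(\frac{dP}{dQ_0}\Big)^2=\prod_{j=p-n}^{p-1}\frac j{(E\chi_j)^2}\le\frac p{p-n}.
\]
The Cauchy--Schwarz inequality gives $Q_0(\tilde\lambda>\lambda_0)\ge(1-n/p)\{P(\tilde\lambda>\lambda_0)\}^2$, which proves (\ref{contig}). \hfill$\Box$

\end{document}
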